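# Max-Min Diversity with a (1 − 1/e − ε) Share of Submodular Utility under Relaxed Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and problem definition

A summary of a large collection should be informative, should not repeat itself, and should represent every source. Take a news archive with thousands of outlets. We would like a digest that covers many topics, contains no two similar articles, and gives each outlet a prescribed number of slots. Moumoulidou [15] modelled these requirements by a monotone submodular *utility*, the Max-Min *diversity*, and *fairness* constraints. Her algorithm builds one set for utility and another for diversity, and keeps the better one. Its guarantee decays with the number of outlets, and its output may be worthless for one of the two objectives. We ask for a single set that is good for both, with factors that do not depend on the number of outlets.

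**Problem Definition:** We are given a metric space $(\mathcal X,d)$ on $n$ points, a partition into groups $\mathcal X_1,\dots,\mathcal X_m$, and integer quotas $k_1,\dots,k_m$ with sum $k\ge2$. We also have a value oracle for a monotone nonnegative submodular function $f$. A set $S$ is *fair* if $|S\cap\mathcal X_i|=k_i$ for all $i$, and $div(S)$ is the least distance between two of its points. The problem of [15] is

$$\text{maximize } f(S)+\lambda\, div(S)\quad\text{over fair sets } S. \tag{1}$$

We study the whole trade-off between the two terms, which is described by

$$\mathrm{OPT}_\gamma=\max\{f(O): O\text{ is fair and } div(O)\ge\gamma\}.$$

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2)$ there are a constant $K=K(\varepsilon)$ and a randomized polynomial-time algorithm with the following guarantee. Suppose that every $k_i\ge K$ and that some fair set has diversity at least a given $\gamma>0$. The algorithm returns two sets $S_1,S_2$, each of which always satisfies*

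$$(1-\varepsilon)k_i\le|S\cap\mathcal X_i|\le k_i\quad\text{for all } i\in[m]. \tag{2}$$

*Moreover:*

*(a) $div(S_1)\ge\gamma/4$ and $\mathbb E f(S_1)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}_\gamma$;*

*(b) $div(S_2)\ge\gamma/2$ and $\mathbb E f(S_2)\ge(1/2-\varepsilon)\,\mathrm{OPT}_\gamma$.*

The number of groups is arbitrary, and $K$ does not depend on it.

**Corollary 1.** *For arbitrary quotas, Theorem 1 holds with (2) replaced by $|S|\le k$ and $(1-\varepsilon)k_i-K\le|S\cap\mathcal X_i|\le k_i+3K$. In either setting, we can find in polynomial time a set that obeys the relaxed quotas and whose expected value in (1) is at least $1/2-\varepsilon$ times the optimum over fair sets.*

Under complexity assumptions, the utility factor in (a), the diversity factor in (b) and the ratio in Corollary 1 are best possible, and no theorem of this form holds with exact quotas (Section 4). We do not obtain the utility of (a) and the diversity of (b) in the same set.

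The proof has two main ingredients. The first is a new sufficient condition for Shearer's form of the local lemma. It lets us round a fractional solution to a well-separated set with essentially no loss in any submodular function. The second is a repair procedure that brings every group close to its quota, without a union bound over the groups.

## 2 Background and related work

**Distance constraints as a graph:** Join two points when their distance is less than $r$. The sets of diversity at least $r$ are then the independent sets. In a graph, $N(v)$ is the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, $N[A]=\bigcup_{v\in A}N[v]$ and $N^2[v]=N[N[v]]$. For a vector $x$ we write $x(A)=\sum_{v\in A}x_v$. We use the relaxation of Addanki et al. [1].

**Definition 1.** (Ball polytope) *With $B(v,r)=\{u:d(u,v)<r\}$, let*

$$P_\gamma=\{p\ge0:\ p(\mathcal X_i)=k_i\ \ \forall i,\quad p(B(v,\gamma/2))\le1\ \ \forall v\}.$$

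It contains the indicator vector of every fair set of diversity at least $\gamma$.

**Diversity Maximization:** Without a utility, exact quotas admit the factors $1/(3m-1)$ [16] and $1/(m+1)$ [1]. Constant factors are known when $m$ is constant [2, 13] or when time $2^{O(k)}n^{O(1)}$ is allowed [14]. Under (2), Addanki et al. [1] obtain $1/6$, and Mestre, Trinh and Wirth [14] improve this to $1/2$. Both results need $k_i=\Omega(\varepsilon^{-2}\log m)$. Theorem 1(b) removes the dependence on $m$ and adds the utility.

**Submodular Maximization:** Write $f(v\mid A)=f(A\cup\{v\})-f(A)$. The multilinear extension is $F(x)=\mathbb Ef(Q)$, where $Q$ contains each $v$ independently with probability $x_v$. It satisfies $F(\theta x)\ge\theta F(x)$ for $\theta\in[0,1]$.

For the sum of utility and diversity without groups, Dasgupta et al. [8] obtain $1/4$, and Fahrbach et al. [9] obtain $1/2-\varepsilon$ subject to $|S|\le k$. With exact quotas, [15] obtains $1/(2(3m-1))$. Chekuri et al. [7] consider quotas together with a matroid instead of a metric. They obtain utility $1/2-O(\varepsilon)$ with lower quotas relaxed by $1-\varepsilon$, for a constant number of groups. We know of no earlier result that combines utility $1-1/e-\varepsilon$ with an absolute constant factor for diversity, even for $m=1$.

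**The local lemma and other tools:** The distribution in Theorem 2 is due to Shearer [19]; see also Scott and Sokal [18]. We have not found the condition of Lemma 2 in the literature. The proof of Theorem 2(iii) is the negative regression argument of Qiu and Singla [17]. Our sampler combines the standard tree recursion [12, 18] with truncation of a series at logarithmic order [3]. Lemma 3 follows the iterative method of Beck and Fiala [4], and the sorted pruning in Theorem 3 comes from [6]. The sample used for Theorem 1(b) adapts the first-in-its-ball rule of [1], coupled with the time of continuous greedy as in [11].

## 3 Approach

Fix $\gamma$, write $\mathrm{OPT}=\mathrm{OPT}_\gamma$, and let $O$ attain it. Subtracting a constant, we assume $f(\emptyset)=0$. We guess $\max_{o\in O}f(\{o\})$ and delete all points of larger value, so that $f(\{v\})\le\mathrm{OPT}$ for all $v$. The algorithm tries every guess for which $P_\gamma$ is nonempty and keeps the most valuable output.

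Throughout, $\delta\le1/10$ is a constant with $1/\delta$ an integer, and $T=\lceil\delta^{-1}\ln(1/\delta)\rceil$. Thus $(1-\delta)^T\le\delta$.

> **Algorithm 1**
> 1. Run continuous greedy over $P_\gamma$ (Section 3.1).
> 2. Draw a well-separated set $\sigma$. For (a), use Shearer's distribution (Section 3.2). For (b), keep first arrivals (Section 3.5).
> 3. Repair the group sizes of $\sigma$ (Sections 3.3 and 3.4).

### 3.1 The fractional solution

The first step is the continuous greedy algorithm of [5]. Let $F^*(x)=F((1-e^{-x_v})_v)$.

**Lemma 1.** *In randomized polynomial time we can find $p^1,\dots,p^T\in P_\gamma$ such that, with probability at least $1-\delta$,*

$$F^*\big(\delta(p^1+\dots+p^t)\big)\ge(1-\delta)(1-e^{-\delta t})\,\mathrm{OPT}\quad\text{for all }t\le T.$$

*Proof.* If $Q$ is the random set defining $F^*(x)$, then $\partial_vF^*(x)=\mathbb Ef(v\mid Q)$. Hence $\mathbf 1_O\cdot\nabla F^*(x)\ge\mathrm{OPT}-F^*(x)$, and all second derivatives have absolute value at most $\mathrm{OPT}$.

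Start at $x=0$ and put $h=\delta/(2n^2)$. In each step, estimate every partial derivative within $\delta\,\mathrm{OPT}/(4n)$ by sampling. Choose $p\in P_\gamma$ maximizing the estimated directional derivative, and add $hp$ to $x$. By Taylor's theorem, $F^*$ gains at least $h((1-\delta)\mathrm{OPT}-F^*(x))$. Let $p^t$ be the average of the $t$-th block of $2n^2$ directions. Solving the recurrence gives the claim. ∎

### 3.2 Rounding without loss of utility

For a graph with vertex weights $q$, let $q^I=\prod_{v\in I}q_v$ and

$$Z(U)=\sum_{I\subseteq U\text{ independent}}(-1)^{|I|}q^I.$$

For $v\in U$ we have

$$Z(U)=Z(U\setminus\{v\})-q_vZ(U\setminus N[v]). \tag{3}$$

**Lemma 2.** *Suppose that $q>0$ and $q(N^2[v])<1$ for every vertex $v$. Then for all vertex sets $A\subseteq U$,*

$$Z(U)>0\qquad\text{and}\qquad Z(U)\ge\big(1-q(N[A]\cap U)\big)\,Z(U\setminus A).$$

*Proof.* We induct on $|U|$, starting from $Z(\emptyset)=1$. It suffices to prove the second inequality for nonempty $A$, since a singleton $A$ then gives positivity.

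By induction and (3), $Z$ is positive and decreasing under inclusion on the proper subsets of $U$. Let $C\subseteq W\subseteq U$. Removing the vertices of $C$ one at a time by (3), and using this monotonicity, gives

$$Z(W)\ge Z(W\setminus C)-\sum_{x\in C}q_x\,Z\big((W\setminus C)\setminus N(x)\big). \tag{4}$$

Now put $W=U\setminus A$, and let $b_x=q(N(x)\cap A)$ for $x\in W$. Fix $w\in A$, and put $C=N(w)\cap W$ and $c=q(C)$. For $x\in C$ we have $b_x>0$. The set $N^2[x]$ contains $C$ and $N(x)\cap A$, and these are disjoint from each other and from $W\setminus C$. The induction hypothesis for $W\setminus C$ therefore gives

$$\frac{Z(W\setminus C)}{Z((W\setminus C)\setminus N(x))}\ge1-q\big(N^2[x]\cap(W\setminus C)\big)\ge c+b_x .$$

Substituting into (4),

$$\frac{Z(W)}{Z(W\setminus N(w))}\ge1-\sum_{x\in C}\frac{q_x}{c+b_x}\ge\Big(1+\sum_{x\in C}\frac{q_x}{b_x}\Big)^{-1}.$$

The last step is trivial if $C$ is empty. Otherwise it is Jensen's inequality for the concave function $y/(1+y)$, at the points $c/b_x$ with weights $q_x/c$.

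Finally, apply (4) to $A\subseteq U$:

$$\frac{Z(U)}{Z(W)}\ge1-\sum_{w\in A}q_w\Big(1+\sum_{x\in N(w)\cap W}\frac{q_x}{b_x}\Big)=1-q(A)-q(N[A]\cap W).$$

The equality follows by exchanging the sums and using the definition of $b_x$. ∎

**Theorem 2.** *Let $G$ be a graph on $n$ vertices, let $p\ge0$ satisfy $p(N^2[v])\le1$ for all $v$, and put $q=(1-\delta)p$. There is a random independent set $\sigma$ with the following properties.*

*(i) $\Pr[Y\subseteq\sigma]=q^Y$ for every independent set $Y$.*

*(ii) Conditioned on $Y\subseteq\sigma$, the set $\sigma\setminus Y$ has the unconditioned law of $\sigma\setminus N[Y]$.*

*(iii) $\mathbb Ef(\sigma)\ge F(q)$ for every submodular function $f$.*

*(iv) For fixed $\delta$, a randomized polynomial-time algorithm outputs an independent set whose law is within total variation distance $\delta/n$ of that of $\sigma$.*

*Proof.* Discard the vertices of weight zero and call the remaining set $V$. By Möbius inversion, exactly one signed measure on the independent sets satisfies (i). For $I\subseteq W\subseteq V$ with $I$ independent, it satisfies

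$$\Pr[\sigma\cap W=I]=q^I\,Z(W\setminus N[I]). \tag{5}$$

These numbers are positive by Lemma 2, and the total mass is $q^\emptyset=1$. This proves (i). The two laws in (ii) have the same inclusion probabilities, so they are equal.

(iii) Number the vertices $1,2,\dots$. Let $Q$ be the random set defining $F(q)$, independent of $\sigma$, and put $H_v=\mathbb Ef(\sigma_{\le v}\cup Q_{>v})$. Then

$$H_v-H_{v-1}=\mathbb E\big[(\mathbf 1[v\in\sigma]-q_v)\,f(v\mid\sigma_{<v}\cup Q_{>v})\big].$$

By (ii), conditioning on $v\in\sigma$ replaces $\sigma_{<v}$ by $\sigma_{<v}\setminus N(v)$, which can only increase the marginal value of $v$. So $H_v\ge H_{v-1}$, and summing over $v$ proves (iii).

(iv) We decide the vertices in order. Suppose that $I$ has been selected from the set $W$ of vertices before $v$. If $v\in N[I]$, we reject $v$. Otherwise (5) says that we should select $v$ with probability $q_v\rho(v,U)$, where

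$$U=W\setminus N[I],\qquad\rho(v,U)=Z(U\setminus N(v))/Z(U).$$

It suffices to estimate $\rho(v,U)$ within $\delta/(2n^2)$, with failure probability at most $\delta/(2n^2)$.

Let $u_1<\dots<u_r$ be the neighbors of $v$ in $U$, and put $U_j=U\setminus\{u_1,\dots,u_j\}$. By (3), $Z(U_{j-1})/Z(U_j)=1-q_{u_j}\rho(u_j,U_j)$, which lies in $(0,1]$. Hence

$$\rho(v,U)=\prod_{j=1}^r\ \sum_{l\ge0}\big(q_{u_j}\,\rho(u_j,U_j)\big)^l.$$

Unfolding this identity writes $\rho(v,U)$ as a sum over *valid* labelled ordered trees. In a tree valid for $(v,U)$, the root has label $v$, and its children carry a nondecreasing sequence of labels from $u_1,\dots,u_r$. The subtree at a child labelled $u_j$ must be valid for $(u_j,U_j)$. The weight of a tree is the product of $q$ over its non-root nodes.

For the larger weights $q'=(1-\delta/2)p$, the same sum is at most $2/\delta$, by Lemma 2 with $A=N(v)\cap U$. Since $q\le(1-\delta/2)q'$, the trees with more than $s$ non-root nodes contribute at most $(2/\delta)(1-\delta/2)^s$. So we may truncate at $s=O(\delta^{-1}\log(n/\delta))$.

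At most $4^{s+1}$ unlabelled shapes remain, which is polynomial in $n$. Fix a shape and label it from the top down. A child of a node labelled $u$ receives the label $u'\in N(u)$ with probability $q_{u'}$, and with the remaining probability the experiment fails. The total weight of the valid trees of this shape is the probability of obtaining a valid tree. Validity is easy to test, so polynomially many trials estimate this probability to any inverse polynomial accuracy. Summing over the shapes proves (iv). ∎

### 3.3 Rounding a layered solution

If $m$ is much larger than the quotas, a random set will usually leave some groups short. We will overwrite it fractionally near those groups, in several layers, and then round using the next lemma.

Consider a graph of *items*. Each item $j$ has a group, a layer $r(j)\in\{0,\dots,T\}$, a weight $z_j\in[0,1]$ and a value $w_j\ge0$. Call $j$ *full* if $z_j=1$, and *fractional* if $0<z_j<1$. Let $s_j^r$ be the weight of the neighbors of $j$ in layer $r$, and let $s_j^<$ be the weight of its neighbors in layers below $r(j)$. For an integer $L\ge1$, the *credit* of $j$ is

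$$c_j=z_j\,\big(1-s_j^{r(j)}-s_j^</L\big)_+\prod_{r>r(j)}\big(1-s_j^r\big)_+ , \tag{6}$$

where $x_+=\max(x,0)$.

**Lemma 3.** *Suppose that only full items have positive value. In polynomial time we can find an independent set of items whose value is at least $\sum_jw_jc_j$, and whose size in every group is at least the credit of that group minus $C=O(L^3T)$.*

*Proof.* Groups start *open* and are *closed* one at a time. During the process, $s_j^<$ counts only items of open groups, and the first bracket in (6) is omitted for items of closed groups. We maintain three invariants.

1. The credit of an open group never decreases.
2. The sum $\sum_jw_jc_j$ never decreases.
3. Every item of a closed group is full and has no neighbor in its own layer.

Before each step we delete, one at a time, items of open groups whose credit is zero. This lowers no credit.

Let $a\ge1$ be the number of open groups, and put $D=2L(T+1)$. For an open group $i$, let $E_i$ consist of the fractional items that belong to $i$ or have a full neighbor of group $i$ in a lower layer. A fractional item has positive credit, so $s_j^<<L$. It therefore lies in at most $L$ of the sets $E_i$.

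*Case 1: $z(E_i)>D$ for every open group $i$.* The fractional items weigh more than $2a(T+1)$, so those of some layer weigh more than $2a$. Let $J$ be a maximal independent set among the fractional items of that layer. Each member of $J$, together with its neighbors in the layer, weighs less than 2. Thus $|J|>a$.

Fix all weights outside $J$. Every credit is then a convex function of $z_J$. Indeed, it is linear for items in $J$. For any other item, at most one bracket in (6) varies, and this bracket is the positive part of an affine function.

Take a subgradient of the credit of each open group. Since $|J|>a$, some nonzero direction is orthogonal to all of them. Along the line through $z_J$ in this direction, no open group loses credit. The line meets $[0,1]^J$ in a segment. By convexity, $\sum_jw_jc_j$ is at least its present value at one of the two ends, and we move to that end. At least one item stops being fractional.

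*Case 2: $z(E_i)\le D$ for some open group $i$.* Delete the fractional items of group $i$, and let $U_i$ be its remaining items. Then $|U_i|$ is at least the initial credit of the group minus $D$.

An item of $U_i$ has no neighbor in its own layer: an open neighbor would have credit zero, and a closed one would violate invariant 3. It has no full neighbor in a higher layer, because its own credit is positive. So all its higher neighbors lie in $E_i$.

In each layer, list the remaining items of $E_i$ by decreasing weight. Cut the list into *buckets*, ending a bucket as soon as its weight exceeds $1/L$. There are at most $LD+T+1$ buckets in all, and each weighs at most $1/L$ after any one member is removed. Make each bucket a clique and close group $i$. For a bucketed item $j$, the quantity $s_j^{r(j)}$ rises by at most $1/L$, while $s_j^<$ falls by at least 1. No other remaining item loses credit either, so the invariants hold.

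When all groups are closed, output the items with no neighbor in a higher layer. They form an independent set by invariant 3. They have credit one and all other items have credit zero, so invariant 2 gives the bound on the value.

An item of $U_i$ that is not output has a surviving higher neighbor, which lies in one of the buckets made when $i$ was closed. At most one item of each bucket survives, and it has fewer than $L$ lower neighbors in $U_i$. Group $i$ therefore loses at most $D+L(LD+T+1)$ in total.

With $M$ items, Case 1 occurs at most $M$ times. To keep the numbers short, round the fractional weights down to multiples of $M^{-2}$ after each occurrence. This costs each group at most one further unit of credit in total, and it lowers the credit of no full item. ∎

### 3.4 Restoring the quotas

In this section $G$ is a graph whose vertices are ordered and partitioned into groups $V_1,\dots,V_m$. The vector $p\ge0$ satisfies $p(N[v])\le1$ for all $v$ and $p(V_i)=k_i$ for all $i$. The function $f$ is monotone and submodular on the vertices, with $f(\emptyset)=0$.

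**Definition 2.** *Let $\tau\ge1$. A random pair of vertex sets $\sigma\subseteq R$, with $\sigma$ independent, is $\tau$-regular if there is $\kappa\in[1-2\delta,1-\delta]$ such that the following hold conditioned on any event $Y\subseteq R$ of positive probability.*

*(R1) The indicators $\mathbf 1[v\in R]$ for $v\notin Y$ have means at most $\tau p_v$ and nonpositive pairwise covariances.*

*(R2) $\mathbb E\,\big||\sigma\cap V_i|-\kappa k_i\big|\le\tau(\sqrt{k_i}+|Y|)$ for every $i$.*

Let $R'$ contain each $v$ with probability $\delta p_v$, independently of everything else. Put

$$w_v=f\big(v\mid(R\cup R')_{<v}\big). \tag{7}$$

By submodularity, $f(A)\ge w(A)$ for all $A\subseteq R$. The purpose of $R'$ is to give an upper bound on $w_v$ that is independent of $(\sigma,R)$.

**Theorem 3.** *For all constants $\delta$, $\tau$ and $\eta>0$ there is $K$ such that the following holds when every $k_i\ge K$. A polynomial-time algorithm turns any triple $(\sigma,R,R')$, with $\sigma\subseteq R$ and $\sigma$ independent, into an independent set $S$ with*

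$$(1-7\delta)k_i\le|S\cap V_i|\le k_i\quad\text{for all } i.$$

*If $(\sigma,R)$ is $\tau$-regular and $R'$ is drawn as above, then $\mathbb Ef(S)\ge\mathbb E\,w(\sigma)-\eta\,\mathbb Ef(R')$.*

*Proof.* **Pruning.** Put $a_{iv}=p(N[v]\cap V_i)$. Then $\sum_ia_{iv}\le1$ and $\sum_vp_va_{iv}\le k_i$. We *drop* a vertex $v\in\sigma$ if $\sigma$ exceeds the quota of the group of $v$, or if for some $i$

$$\sum_{u\in R:\ a_{iu}\le a_{iv}}a_{iu}>2\tau k_i. \tag{8}$$

Let $\sigma_0$ be the rest of $\sigma$. It exceeds no quota. Considering the $v\in\sigma_0$ with the largest $a_{iv}$ shows that

$$\sum_{u\in V_i}p_u\,|\sigma_0\cap N[u]|=\sum_{v\in\sigma_0}a_{iv}\le2\tau k_i. \tag{9}$$

**The layers.** Call group $i$ *short* if $|\sigma_0\cap V_i|<(1-4\delta)k_i$. For a set $I$ of groups, put $a_v(I)=\sum_{i\in I}a_{iv}$. Let $I_T$ be the set of short groups, and for $r=T,\dots,2$ define

$$I_{r-1}=I_r\cup\Big\{i:\ \sum_{v\in V_i}\big(p_v+\mathbf 1[v\in R]\big)\,a_v(I_r)>k_i/T\Big\}. \tag{10}$$

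Layer 0 has an item of weight 1 and value $w_v$ for each $v\in\sigma_0$. Layer $r\ge1$ has an item of weight $\delta p_v$ and value 0 for each vertex $v$ in a group of $I_r$. Two distinct items are adjacent if their vertices are equal or adjacent. We apply Lemma 3 with $L=\lceil(2\tau+T)/\delta\rceil$.

**Group sizes.** Fix a group $i$. Let $h$ be the largest $r$ with $i\in I_r$, or 0 if there is none. For $v\in V_i$ put $\xi_v=\delta T\,a_v(I_{h+2})$, with $\xi_v=0$ if $h+2>T$. When $h+2\le T$ we have $i\notin I_{h+1}$, so in all cases (10) gives

$$\sum_{v\in V_i}\big(p_v+\mathbf 1[v\in R]\big)\xi_v\le\delta k_i. \tag{11}$$

An item at $v$ has neighbor weight at most $\delta$ in each layer $r\ge1$. Its total neighbor weight in the layers above $h+1$ is at most $\xi_v$. So for $1\le r\le h$, the item at $v$ in layer $r$ has credit at least

$$\delta p_v(1-\delta)^{h-r}\Big(1-2\delta-\xi_v-\frac{|\sigma_0\cap N[v]|+\delta T}{L}\Big).$$

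Sum over $v$ using (9) and (11), and then over $r$. The layers $1,\dots,h$ give group $i$ credit at least

$$\big(1-(1-\delta)^h\big)(1-4\delta)k_i.$$

If $i$ is short, then $h=T$ and this is at least $(1-5\delta)k_i$. Otherwise we also count layer 0, where the item at $v$ has credit at least $(1-\delta)^h(1-\delta-\xi_v)$. These credits sum to at least $(1-\delta)^h(1-6\delta)k_i$.

In both cases the group has credit at least $(1-6\delta)k_i$. If $K\ge C/\delta$, Lemma 3 returns at least $(1-7\delta)k_i$ of its items. If it returns more than $k_i$, we remove items outside layer 0 until $k_i$ remain. The items kept lie at distinct nonadjacent vertices, and these vertices form $S$.

**The repair is rarely nearby.** Now suppose that $(\sigma,R)$ is $\tau$-regular. Below, $o(1)$ denotes a bound of the form $C'/\sqrt K$, where $C'$ depends only on $\delta$ and $\tau$. We assume $K\ge2(T+1)$.

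First condition on $Y\subseteq R$, where $|Y|\le T+1$ and $v\in Y$. By (R2) and Markov's inequality, the group of $v$ exceeds its quota with probability $o(1)$. In (8), the vertices of $Y$ contribute at most $T+1\le\tau k_i/2$. By (R1), the other vertices contribute a sum with mean at most $\tau k_i$ and variance at most $\tau k_ia_{iv}$. By Chebyshev's inequality, (8) has probability at most $4a_{iv}/K$. Summing over $i$, we see that $v$ is dropped with probability $o(1)$.

Next condition on $Y\subseteq R$ with $|Y|\le T$. Applying the last bound to each $Y\cup\{v\}$, the expected number of vertices dropped from $V_i$ is at most $(\tau k_i+T)\cdot o(1)$. A short group either has $|\sigma\cap V_i|<(1-3\delta)k_i$ or has more than $\delta k_i$ dropped vertices. By (R2) and Markov's inequality, group $i$ is short with probability $o(1)$.

Let $\pi_r$ be the maximum of $\Pr[i\in I_r\mid Y\subseteq R]$ over all $i$ and all $|Y|\le r$. We have shown that $\pi_T=o(1)$. If $|Y|\le r-1$, then $a_v(I_r)$ has expectation at most $\pi_r$, both given $Y\subseteq R$ and given $Y\cup\{v\}\subseteq R$. The sum in (10) therefore has conditional expectation at most $(k_i+\tau k_i+T)\pi_r$. Markov's inequality gives

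$$\pi_{r-1}\le\big(1+T(\tau+2)\big)\pi_r,$$

and hence $\pi_1=o(1)$.

**Utility.** Put $\ell_v=\mathbf 1[v\text{ is dropped}]+\delta T\,a_v(I_1)$. A layer 0 item has credit at least $1-\delta T\,a_v(I_1)$, so Lemma 3 gives

$$f(S)\ge w(S\cap\sigma)\ge w(\sigma)-\sum_{v\in\sigma}w_v\ell_v.$$

Conditioning on $v\in R$ shows that $\mathbb E[\ell_v\mathbf 1[v\in\sigma]]\le\tau p_v\cdot o(1)$, which is at most $\eta\delta p_v$ for large $K$. Also $w_v\le f(v\mid R'_{<v})$, and this upper bound is independent of $(\sigma,R)$, which determines $\ell_v$. Thus

$$\mathbb E\sum_{v\in\sigma}w_v\ell_v\le\eta\sum_v\delta p_v\,\mathbb Ef(v\mid R'_{<v})=\eta\,\mathbb Ef(R').\qquad∎$$

### 3.5 Proofs of Theorem 1 and Corollary 1

The bounds on diversity and group sizes below hold for any $p^1,\dots,p^T\in P_\gamma$. For the utility we condition on the success of Lemma 1, which costs a factor $1-\delta$.

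*Proof of Theorem 1(a).* Let $p=\delta(p^1+\dots+p^{1/\delta})\in P_\gamma$. Then

$$F(p)\ge F^*(p)\ge(1-\delta)(1-1/e)\,\mathrm{OPT}.$$

Let $G$ join points at distance less than $\gamma/4$. Since $N^2[v]\subseteq B(v,\gamma/2)$, Theorem 2 applies. Draw $\sigma$ from it and put $R=\sigma$.

By parts (i) and (ii), (R1) holds with $\tau=1$. They also show that, given $Y\subseteq\sigma$, the size $|\sigma\cap\mathcal X_i|$ has variance at most $k_i$ and mean within $|Y|$ of $(1-\delta)k_i$. So the pair is 1-regular.

By (ii) and submodularity, $\mathbb E\,w(\sigma)\ge(1-\delta)\sum_vp_v\mathbb Ew_v$. Therefore

$$\mathbb Ef(\sigma\cup R')=\mathbb E\,w(\sigma\cup R')\le\mathbb E\,w(\sigma)+\delta\sum_vp_v\mathbb Ew_v\le\frac{\mathbb E\,w(\sigma)}{1-\delta}.$$

Theorem 3 with $\eta=\delta$, followed by Theorem 2(iii), gives

$$\mathbb Ef(S_1)\ge(1-2\delta)\,\mathbb Ef(\sigma\cup R')\ge(1-2\delta)F((1-\delta)p)\ge(1-1/e-O(\delta))\,\mathrm{OPT}.$$

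Using the sampler of Theorem 2(iv) changes this expectation by at most $(\delta/n)f(\mathcal X)\le\delta\,\mathrm{OPT}$. ∎

*Proof of Theorem 1(b).* The vertices of $G$ are now the pairs $j=(v,t)\in\mathcal X\times[T]$, ordered by their *time* $t$, with ties broken arbitrarily. The groups and $f$ extend to pairs through the first coordinate. Two distinct pairs are adjacent if their points are at distance less than $\gamma/2$, which includes equal points. Put

$$\kappa=\sum_{t=1}^T\delta(1-\delta)^t\in[1-2\delta,1-\delta],\qquad z_j=\delta p_v^t,\qquad p_j=(1-\delta)^tz_j/\kappa .$$

Then $p(N[j])\le1$ and $p(V_i)=k_i$.

Let $R$ contain each $j$ independently with probability $z_j$. Call $j=(v,t)$ *first* if none of its neighbors of time at most $t$ lies in $R$. This has a computable probability $\beta_j\ge(1-\delta)^t$. If $j\in R$ is first, put it in $\sigma$ with probability $(1-\delta)^t/\beta_j$, using an independent coin. The set $\sigma$ is independent in $G$, and $\Pr[j\in\sigma]=\kappa p_j$.

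We check regularity. Condition (R1) holds for $\tau\ge(1-\delta)^{-T}$. For (R2) we use the Efron–Stein inequality. It bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling one variable.

Resample the indicator and the coin of $j$. This matters only if $j$ is sampled in one of the two versions, which has probability at most $2z_j$. It then changes $|\sigma\cap V_i|$ by at most $\mathbf 1[j\in V_i]+|R\cap N(j)\cap V_i|$. With $\mu_j=z(N(j)\cap V_i)$, we have $\mu_j\le T$ and $\sum_jz_j\mu_j\le T^2k_i$. Hence

$$\operatorname{Var}|\sigma\cap V_i|\le2\sum_jz_j\big(\mathbf 1[j\in V_i]+\mu_j(1+\mu_j)\big)\le6T^3k_i.$$

Forcing $Y$ into $R$ changes $|\sigma\cap V_i|$ by at most $|Y|+|R\cap N[Y]|$, whose expectation is at most $(1+T)|Y|$. So the pair is $\tau$-regular for some $\tau=\delta^{-O(1)}$.

For $j=(v,t)$, conditioning on $j\in\sigma$ only removes neighbors of $j$ from $R_{<j}$. Hence

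$$\mathbb E[w_j\mathbf 1[j\in\sigma]]\ge(1-\delta)^tz_j\,\mathbb Ew_j.$$

Let $A_t$ be the sum of $z_j\mathbb Ew_j$ over the pairs of time at most $t$. Summation by parts gives

$$\mathbb E\,w(\sigma)\ge\sum_{t=1}^T\delta(1-\delta)^tA_t+(1-\delta)^{T+1}A_T. \tag{12}$$

The set $R\cup R'$ contains each $j$ independently, with probability at most $(1+2\delta)z_j$. Telescoping (7) shows that $(1+2\delta)A_t$ is at least the expected value of $f$ on the part of $R\cup R'$ with time at most $t$. In particular, $2A_T\ge\mathbb Ef(R')$. Each point $v$ appears in that part with probability at least $1-\exp(-\delta(p_v^1+\dots+p_v^t))$, so Lemma 1 also gives

$$(1+2\delta)A_t\ge(1-\delta)(1-e^{-\delta t})\,\mathrm{OPT}.$$

Apply Theorem 3 with $\eta=(1-\delta)^{T+1}/2$. The last term of (12) pays for the loss $\eta\,\mathbb Ef(R')$. Since

$$\sum_{t=1}^T\delta(1-\delta)^t(1-e^{-\delta t})\ge\kappa-\sum_{t\ge1}\delta e^{-2\delta t}\ge\tfrac12-2\delta,$$

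we get $\mathbb Ef(S_2)\ge(1/2-O(\delta))\,\mathrm{OPT}$. An independent set of pairs corresponds to distinct points at mutual distance at least $\gamma/2$. ∎

In both parts we take $\delta=\Theta(\varepsilon)$ small enough. The recurrence for $\pi_r$ then allows $K=\exp(O(\varepsilon^{-1}\log^2(1/\varepsilon)))$.

*Proof of Corollary 1.* Call a group *small* if $k_i<K$. If the small quotas sum to at least $K$, merge the small groups into classes whose total quotas lie in $[K,3K)$. Every fair set remains fair, and Theorem 1 applies.

Otherwise, guess the set $O_0$ of fewer than $K$ points of $O$ in small groups. Delete the small groups and all points at distance less than $\gamma$ from $O_0$. Apply Theorem 1 to the function $A\mapsto f(A\cup O_0)-f(O_0)$, and add $O_0$ to the output.

For problem (1), run part (b) with every pairwise distance as $\gamma$, skipping infeasible relaxations, and keep the best set. One of these values of $\gamma$ is the diversity of an optimal fair set. ∎

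## 4 Evaluation of the guarantees

**Utility factor:** With one group and all distances equal, the task is to maximize $f$ subject to $|S|\le k$. Improving on $1-1/e$ by a constant is NP-hard, already for coverage functions [10]. So the utility factor in Theorem 1(a) cannot be raised, however much diversity we give up, unless NP has randomized polynomial-time algorithms.

**Diversity factor:** Addanki et al. [1] show that any constant diversity factor above $1/2$ is NP-hard, even for one group whose quota may be missed by any constant factor. Taking $f=0$, this rules out a better diversity factor in Theorem 1(b) and a better ratio in Corollary 1, under the same assumption.

**Price of exact fairness:** Take a bipartite graph with $m$ vertices on each side. Let its edges be the points, grouped by their left endpoints, with all quotas equal to 1. Two edges are at a tiny distance if they share their right endpoint, and at distance 1 otherwise. The fair sets of constant diversity are exactly the perfect matchings. The correspondence survives if we add $K-1$ distant, worthless points to each group and raise its quota to $K$.

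Chekuri et al. [7, Theorem 6] show that monotone submodular maximization over bipartite perfect matchings has no quasi-polynomial-time $\omega(\log\log n/\log n)$-approximation. They assume the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. Under these assumptions, exact quotas rule out simultaneous constant factors for utility and diversity.

**The constant 4:** Rounding $P_\gamma$ without loss is impossible at any separation larger than $\gamma/4$. We adapt the clusters of [14]. Take $c$ copies of $K_{s,s}$, where $s+1$ divides $c$. The distance is 1 between opposite sides of a copy, 2 within a side, and 4 between copies. Use one group with quota $2sc/(s+1)$, and let $f$ count the sides that are hit. The constant vector $p=1/(s+1)$ lies in $P_4$, and $F(p)/c$ tends to $2(1-1/e)>1.26$ as $s$ grows. Every set of diversity greater than 1 has utility at most $c$.

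This example limits only the rounding of the ball polytope. We leave open whether some algorithm attains utility $1-1/e-\varepsilon$ together with diversity $\gamma/2$.
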